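# TRACKING A CHANGING NUMBER OF OPERATING SENSORS: OPTIMAL ERROR EXPONENTS AND THE VALUE OF HINDSIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The analysis of sensor counting in [1] requires the operating set to stay fixed during collection. Here the set changes, independently of which packets are received, and each packet comes from a uniformly chosen operating sensor. At most $M$ sensors operate at once, and at least $M/2$ at the time of interest. Changes occur at a bounded pace, at which replacing $M$ sensors takes $n=\beta M$ slots.

We study the minimax probability $e^{-MJ}$ of an error exceeding $\varepsilon M$, as $\varepsilon\to0$ and $\varepsilon\beta\to0$ with a diverging total exponent. For sensors that only fail, we find the exact asymptotics of $J$ at every reporting delay, from $\varepsilon^4\beta^2/6$ in real time to $2\varepsilon^3\beta^2/3$ in hindsight. If sensors also arrive, we find the order of $J$ at every delay, and the exact hindsight value $\varepsilon^3\beta^3/9$ when $\varepsilon\ll\beta\ll1$. If sensors can return, no delay improves the order $\varepsilon^4\beta^2$. With only a bound on the total number of changes, we find the minimax rates for recovering the whole population curve from $\sqrt M\le n\le M$ packets. With arrivals and failures, the rate has a phase transition at $n=M^{5/6}$.

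## 1. INTRODUCTION

An operator counts sensors because their number changes. Budianu and Tong [1] studied a Good-Turing estimator for a network whose size $N$ is constant while $\beta N$ packets are collected. For small $\beta$ and small relative error $\varepsilon$, their exponent is about $\varepsilon^2\beta^2/4$, which leads to a $\sqrt N$ law for the sample size. The same model is developed in [2], and Gao and Yiu [3] give normal approximations, moderate deviations and deviation inequalities for it.

We ask how well any estimator can do when the network changes during collection. No lifetime distribution is assumed. The answer depends on which changes are possible and on how long the operator may wait before reporting. In the notation and regime of the abstract, the optimal exponents are as follows.

| Sensors may | Real time | Unlimited hindsight |
|---|---|---|
| fail | $\sim\varepsilon^4\beta^2/6$ | $\sim2\varepsilon^3\beta^2/3$ |
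| arrive and fail | $\asymp\varepsilon^4\beta^2$ | $\asymp\varepsilon^4\beta^2+\varepsilon^3\beta^2\min(1,\beta)$ |
| also return | $\asymp\varepsilon^4\beta^2$ | $\asymp\varepsilon^4\beta^2$ |

The differences come from which sensors can be certified to be operating at a given time. In the first row, one later sighting suffices. In the second, a sensor must be heard both earlier and later, so the estimator uses triple sightings. The matching lower bound comes from two networks of different sizes that are nearly indistinguishable from the past alone and from the future alone. In the third row, sightings at other times certify nothing.

Our estimators build on capture-recapture methods. Ratio estimators go back to Schnabel [4], and populations with only deaths or only immigration to Darroch [5]. Jolly [6] and Seber [7] treat both under a common survival probability. Manly and Parr [8] avoid that assumption by using individuals seen before and after a given time. Huggins and Yip [9] use kernel-weighted martingale equations for changing populations. These works construct and analyze particular estimators. We know of no earlier minimax rates or optimal exponents for the present problem.

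Triangular weights and least favorable pairs are familiar from nonparametric regression [10], where Korostelev [11] studied a large deviations minimax criterion. Hiding a difference in size by matching collision statistics is a standard idea for fixed populations [12].

## 2. COUNTING BY RECAPTURE

Let $A_t$, $t\in\mathbb Z$, be finite sets with sizes $N_t$. The packets $X_t$ are independent, and $X_t$ is uniform on $A_t$. An empty set produces no packet. If a *reference set* $R\subseteq A_t$ is formed without looking at $X_t$, then $X_t\in R$ with conditional probability $|R|/N_t$. All our estimators use this identity.

Identities are arbitrary labels. In lower bounds we assign them at random, so only the *pattern*, the partition of slots by sender, is informative.

We use three standard facts.

**(F1)** The indicators $1\{X_t=x\}$ are negatively associated [13]. Hence the number of sensors of a fixed set that are heard in one given period, or in each of two given periods, satisfies the Chernoff bounds for independent indicators. Its variance is at most its mean. The same holds for the complementary count.

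**(F2)** The two error probabilities of a test between $P^0$ and $P^1$ sum to at least $\frac12e^{-\mathrm{KL}(P^0\|P^1)}$ [14].

**(F3)** Suppose that, for each $b\in\{0,1\}$, $\log(d\bar P/dP^b)\le x$ with $\bar P$-probability at least $3/4$. Then every test between $P^0$ and $P^1$ has an error probability at least $e^{-x}/4$. Indeed, the test rejects some $b$ with $\bar P$-probability at least $1/2$, and we change measure on the intersection of the two events.

## 3. ESTIMATION OF A CHANGING NUMBER OF SENSORS

The schedule $(A_t)$ is chosen independently of the reception process, and $N_t\le M$ always. We consider three nested classes.

- In $\mathcal F$, sensors only fail: $A_{t+1}\subseteq A_t$.
- In $\mathcal O$, each sensor operates during one arbitrary interval of slots.
- In $\mathcal S$, sensors may switch on and off repeatedly.

Let $n$ be a positive integer and $\beta=n/M$. A network is *paced* if between any slots $s<t$ there are at most $(t-s)/\beta+1$ switch-ons, and at most that many switch-offs.

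An estimator with delay $\Delta\in\{0,1,\dots,\infty\}$ sees $X_t$ for $t\le\Delta$. It may know $M,n,\varepsilon$ and the class. Define

$$J(\mathcal C)\triangleq-\frac1M\log\,\inf_{\hat N}\,\sup\,\mathbb P\{|\hat N-N_0|>\varepsilon M\},$$

where the supremum is over paced networks in $\mathcal C$ with $N_0\ge M/2$.

**The weighted estimator.** Fix an interval $I$ and deterministic weights $0\le\gamma_t\le\varepsilon M$. For $t\in I$, let $R_t\subseteq A_t$ be determined by the packets after $t$ and those outside $I$. Put

$$K_t=|R_t|,\qquad Y_t=1\{X_t\in R_t\},\qquad q_t=K_t/N_t .$$

Let $\ell_t$ be increasing affine functions, possibly data dependent, that predict $N_t$ from $N_0$. The estimate solves

$$\sum_{t\in I}\gamma_t\big(K_t-Y_t\,\ell_t(\hat N)\big)=0,\tag{1}$$

with $\hat N=\infty$ if $\sum\gamma_tY_t=0$.

**The block estimator.** Let $R$ be determined by packets outside $I$. Its members need not be operating during $I$. Put

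$$\hat\theta=\frac{\sum_{t\in I}1\{X_t\in R\}}{|I||R|},\qquad \hat N=\min(M,1/\hat\theta),\tag{2}$$

with $\hat N=M$ if $R$ is empty. Suppose that $I$ and a slot $s$ lie in a period with $V$ switches, throughout which $N_t\ge M/4$. Let $D$ count the members of $R$ that do not operate throughout $I$. Since slot $t$ hits $R$ with probability $|R\cap A_t|/N_t$,

$$|\hat N-N_s|\le M^2\Big|\hat\theta-\frac1{N_s}\Big|,\qquad
\Big|\mathbb E[\hat\theta\mid R]-\frac1{N_s}\Big|\le\frac{16V}{M^2}+\frac{4D}{M|R|},\qquad
\mathrm{Var}(\hat\theta\mid R)\le\frac4{M|I||R|}.\tag{3}$$

## 4. PERFORMANCE ANALYSIS

Throughout this section,

$$\varepsilon\to0,\qquad\varepsilon\beta\to0,\qquad M\varepsilon^3\beta^2\to\infty.\tag{4}$$

Thus $\varepsilon M\to\infty$ and $\varepsilon n\to\infty$. The ratio $\beta$ may be small or large, and $\Delta$ may vary arbitrarily. We write $c,C$ for positive constants. Set

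$$h=\lfloor2\varepsilon M\rfloor+1,\qquad w=\lceil h\beta\rceil\sim2\varepsilon n,\qquad T_j=[-\lceil j\beta\rceil,\lceil j\beta\rceil]\quad(j\ge1).$$

A network is paced if, for each $j$, it makes at most one switch of each kind just before $T_j$ and at most one of each kind just after it, and makes no other switches. Also,

$$g_t\triangleq\#\{j\le h:t\in T_j\}=2M\Big(\varepsilon-\frac{|t|}{2n}\Big)_++o(\varepsilon M),\qquad g_0>2\varepsilon M.\tag{5}$$

### 4.1. A Deviation Bound

**Proposition 1** *Let the network be paced with $N_0\ge M/2$, and let $I\subseteq[-w,w]$. Let $S$ and $u\le1$ be deterministic, with $\varepsilon/u\to0$. Let $G$ be the event that $\sum\gamma_t^2q_t\ge S$ and that, whenever $\gamma_t>0$, both $1-q_t\le u$ and*

$$\ell_t(N_0-\varepsilon M)\le N_t-\gamma_t,\qquad \ell_t(N_0+\varepsilon M)\ge N_t+\gamma_t\tag{6}$$

*hold. Then the estimator (1) satisfies*

$$\mathbb P\{|\hat N-N_0|>\varepsilon M,\ G\}\le2\exp\Big(-(1-o(1))\frac S{2N_0^2u}\Big).$$

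*Proof:* By (6), an error implies $\sum\gamma_tZ_t\ge0$ for one choice of sign in

$$Z_t=\pm\big(K_t-Y_t(N_t\pm\gamma_t)\big).$$

Reveal the packets outside $I$ first, and then those in $I$ in reverse order. The conditional mean of $Z_t$ is $-\gamma_tq_t$, and its conditional variance is $(1+O(\varepsilon))N_0^2q_t(1-q_t)$.

Take $\lambda=1/(N_0^2u)$. The variable $\lambda\gamma_tZ_t$ has range $O(\varepsilon/u)$. So when $1-q_t\le u$, the logarithm $\psi_t$ of the conditional mean of $e^{\lambda\gamma_tZ_t}$ is at most $-(1-o(1))\lambda\gamma_t^2q_t/2$. Since $\exp\sum(\lambda\gamma_tZ_t-\psi_t)$ has mean one, Markov's inequality gives the claim. □

### 4.2. Networks That Only Lose Sensors

In $\mathcal F$, take $R_t$ to be the set of sensors heard in $(t,\Delta]$. Given the later packets, $X_t$ equals each member of $R_t$ with probability $1/N_t$ and is otherwise new. The law of the pattern therefore depends only on the curve $(N_t)$. Likelihood ratios are products of Bernoulli likelihood ratios for the $Y_t$.

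Define

$$\Phi(x,d)=\int_0^d\Big(1-\frac s{\beta x}\Big)_+^\beta ds .$$

This equals $x\phi(d/x)$ for a concave increasing $\phi$ with $\phi(0)=0$ and $\phi\le1$. Hence $0\le\partial_x\Phi\le1$, and $\Phi/x$ is nonincreasing in $x$.

**Proposition 2** *For a paced network in $\mathcal F$ with $N_t>2$, we have $\mathbb EK_t\ge\Phi(N_t,\Delta-t)-3$. If $N_{t+r}\le(x-r/\beta)_+$ for all $r\ge1$, then $\mathbb EK_t\le\Phi(x,\Delta-t)+1$.*

*Proof:* Counting first sightings after $t$ gives

$$\mathbb EK_t=\sum_{s=1}^{\Delta-t}1\{N_{t+s}>0\}\prod_{r=1}^{s-1}\Big(1-\frac1{N_{t+r}}\Big).$$

We use $e^{-1/(N-1)}\le1-1/N\le e^{-1/N}$ and the identity

$$\Big(1-\frac s{\beta x}\Big)^\beta=\exp\Big(-\int_0^s\frac{dr}{x-r/\beta}\Big),\qquad s<\beta x.$$

For the first claim take $x=N_t-2$, so that $N_{t+r}-1\ge x-r/\beta$. The $s$th summand is then at least $(1-s/(\beta x))_+^\beta$. Under the second hypothesis it is at most $(1-(s-1)/(\beta x))_+^\beta$. Comparing sums with integrals finishes the proof. □

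With $\xi=(1-d/n)_+$, put

$$Q(d)\triangleq\frac{\Phi(M,d)}M=\frac{\beta(1-\xi^{1+\beta})}{1+\beta},\qquad\Omega(d)\triangleq\frac{Q(d)}{1-Q(d)},\qquad\bar u\triangleq1-Q(\Delta).$$

Asymptotically, $\Omega(d)$ is the worst-case odds that an operating sensor is heard within the next $d$ slots. The function $Q$ is concave and increasing. The integral formula and the arithmetic-geometric mean inequality give

$$Q(d)\asymp\min(1,\beta,d/M),\qquad1-Q(d)\ge\max\Big(\frac1{1+\beta},\,\xi^\beta\Big).\tag{7}$$

Since $Q'=\xi^\beta/M$, the function $\log(1-Q)$ is $1/M$-Lipschitz. Thus $1-Q(\Delta-t)\sim\bar u$ uniformly for $|t|\le w$, $t\le\Delta$. Moreover $\varepsilon/\bar u\to0$.

Define

$$\Lambda\triangleq\frac12\sum_{t\le\Delta}\Big(\varepsilon-\frac{|t|}{2n}\Big)_+^2\,\Omega(\Delta-t).$$

Concavity, (4) and (7) give

$$\Lambda\asymp\frac{\varepsilon^2w\,Q(\Delta+w)}{\bar u}\asymp M\varepsilon^3\beta\big(\varepsilon\beta+\Omega(\Delta)\big),\qquad\Lambda=o\big(MQ(\Delta+w)\big),\qquad\Lambda=o(M\bar u).\tag{8}$$

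**Theorem 1** *Under (4), if $\Lambda\to\infty$, then $MJ(\mathcal F)\sim\Lambda$. In particular, under these conditions,*

$$J(\mathcal F)\sim\frac{\varepsilon^4\beta^2}6\quad(\Delta=0),\qquad J(\mathcal F)\sim\frac{2\varepsilon^3\beta^2}3\quad(\Delta=\infty).$$

*Proof:* Write $U_t=N_t-K_t$ and $I=[-w,\min(w,\Delta)]$.

*Achievability.* Use (1) with

$$\ell_t(x)=x-\frac t{2\beta},\qquad\gamma_t=\Big(\varepsilon M-1-\frac{|t|}{2\beta}\Big)_+ .$$

Monotonicity and the pace give $|N_t-\ell_t(N_0)|\le|t|/(2\beta)+1$, so (6) holds. Proposition 2 gives $\mathbb EK_t\ge N_tQ(\Delta-t)-3$.

Fix a small $\kappa>0$, and let $t_1$ be the last slot of $I$. On $I$ we have $U_t\le U_{t_1}+O(\varepsilon M)$. By (F1), it follows that $1-q_t\le(1+\kappa)\bar u$ throughout $I$, except with probability $e^{-c_\kappa M\bar u}$.

For $t\in I$ with $t\le\Delta-\kappa w$, concavity gives $Q(\Delta-t)\ge\kappa Q(\Delta+w)/3$. So $q_t\ge(1-\kappa)Q(\Delta-t)$ for all these $t$, except with probability $3w\,e^{-c_\kappa MQ(\Delta+w)}$. Both exceptional probabilities are $o(e^{-\Lambda})$, by (8) and $MQ(\Delta+w)\ge cw$.

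The omitted slots contribute $O(\kappa\Lambda)$ to $\Lambda$. Since $N_0\le M$, Proposition 1 gives $MJ\ge(1-O(\kappa))\Lambda$. Let $\kappa\to0$.

*Converse.* Start with $M$ sensors. For $j>h$, sensor $j$ fails just after $T_j$. For $j\le h$, it fails just before $T_j$ under $P^0$ and just after $T_j$ under $P^1$. Both networks are paced and their sizes differ by $g_t$. By (5), an accurate estimator distinguishes them.

Under a third law $\bar P$, let the even $j\le h$ fail early and the odd ones late. Its curve $\bar N_t$ is within $(g_t+1)/2$ of the other two, and all three agree outside $[-w,w]$.

For $t\in I$, the second part of Proposition 2 applies with $x=M(1+O(\varepsilon))$ and gives

$$\bar{\mathbb E}K_t\le(1+O(\varepsilon))MQ(\Delta-t)+1.$$

Since $U_t\ge U_{-w}-O(\varepsilon M)$, (F1) shows that $U_t\ge(1-o(1))M\bar u$ throughout $I$ with probability tending to one.

When this inequality holds at $t$, passing from $\bar P$ to $P^b$ changes the conditional probabilities of both values of $Y_t$ by factors $1+o(1)$. By Taylor expansion, the log likelihood increment has conditional mean at most $(1+o(1))s_t$ and conditional variance $O(s_t)$, where

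$$s_t=\frac{(g_t+1)^2K_t}{8M^3\bar u}.$$

By (5), $\bar{\mathbb E}\sum s_t\le(1+o(1))\Lambda$. By Minkowski's inequality, $\mathrm{Var}\,K_t\le\bar{\mathbb E}K_t$ and (8), the standard deviation of $\sum s_t$ is $O(\Lambda/\sqrt{MQ(\Delta+w)})=o(\Lambda)$.

Stop the reverse-time martingale part of the log likelihood ratio when the bound on $U_t$ first fails. Its variance is then $O(\Lambda)$. Hence $\log(d\bar P/dP^b)\le(1+o(1))\Lambda$ with probability tending to one, and (F3) proves the converse.

The special cases follow from $\Omega(d)\sim d/M$ for $0<d\le w$, and from $\Omega(\infty)=\beta$. □

### 4.3. Changes That Are Hard to Observe

Once sensors can also start operating, the curve $(N_t)$ no longer determines the law of the pattern. We will summarize the information outside a window by coloring the sensors. The *colored pattern* consists of the pattern inside the window and the color of each packet in it.

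**Proposition 3** *Consider two schedules for the same colored sensors on a window of $W$ slots. Color $v$ has $m_v$ permanent sensors, which operate throughout the window in both schedules, and $e_v\le\eta m_v$ others, where $\eta\le1/6$. Suppose that $m_v\ge2W$ whenever $e_v>0$. Then the conditional divergence between the patterns, given the packet colors, is at most $32\eta^2W^2/\sum_vm_v$.*

*Proof:* Apply the chain rule in time. A packet whose color has $e_v=0$ contributes nothing. Consider a packet of another color $v$, of which $r_v\le W$ sensors have already been seen.

All assignments of sensors to the observed senders that are consistent with the history are equally likely. Fix the assignments of all senders but one, of color $v$. That one can be any of at least $m_v/2$ unused permanent sensors, or one of at most $e_v$ others. It is therefore permanent with probability at least $1/(1+2\eta)$.

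So under either schedule, the probability of repeating this sender lies in $[(1-3\eta)/m_v,\,1/m_v]$, and the probability of a new sender is at least $1/2$. The $\chi^2$ divergence between the two conditional laws is at most $27\eta^2r_v/m_v$.

Color $v$ occurs independently of the history, with probability at most $(1+\eta)m_v/\sum_{v'}m_{v'}$. Sum over colors using $\sum r_v\le W$, and then over slots. □

**Handovers.** A pool $A^-$ of $m$ sensors enters the window, and a pool $A^+$ of $m$ sensors leaves it. The pools share $m-h$ permanent sensors. Their other members are $o_1,\dots,o_h\in A^-$ and $y_1,\dots,y_h\in A^+$. For this construction, $h$ is arbitrary and $T_1,\dots,T_h$ may be any intervals inside the window. Handover $j$ has one of two types.

- In a *relay*, $o_j$ stops just before $T_j$, an extra sensor operates exactly during $T_j$, and $y_j$ starts just after $T_j$.
- In an *overlap*, $y_j$ starts at the beginning of $T_j$ and $o_j$ stops at its end.

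During $T_j$, an overlap has one more operating sensor than a relay. Yet both types contain exactly one sensor outside $A^-$, and exactly one outside $A^+$.

Fix an integer $k$. Each sensor independently draws a uniform *cohort* $i\in\{1,\dots,k\}$. A member of $A^-$ then receives a past mark with probability $p_i\le p$. Independently, a member of $A^+$ receives a future mark with probability $f_i\le f$. The color of a sensor records its marks and, if it has any, its cohort.

Let $\omega$ denote all cohorts and marks. Let $m_*$ count the doubly marked sensors, all of which are permanent, and let $B_t$ indicate that $X_t$ is one of them.

**Proposition 4** *For each $k$ there are $c,C>0$ with the following property. Suppose that $\eta=h/m$, $p$ and $f$ are at most $c$, and that all $p_i,f_i\ge CW/m$. Take two schedules, the second obtained from the first by turning some relays into overlaps. With probability at least $0.9$ over $\omega$, we have $m_*\le Cmpf$, and the conditional divergence between the colored patterns given $(B_t)$, in either direction, is at most*

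$$C+C\eta^2W\Big(\frac Wm+(p+f)(pf+\eta^2)\Big).\tag{9}$$

*Proof:* Implied constants depend only on $k$. Let $v$ be the color "past mark only, cohort $i$". By Markov's and Chebyshev's inequalities, with probability at least $0.95$,

$$m_*=O(mpf),\qquad e_v=O(hp_i),\qquad m_v=\frac{(m-h)p_i(1-f_i)}k+O(\sqrt{mp_i})$$

for all $i$, and likewise with past and future exchanged. For suitable $c$ and $C$ this gives $m_v\ge mp_i/(2k)\ge2W$. The unmarked color has at least $m/2$ permanent sensors and at most $3h$ others. Proposition 3 bounds the divergence given the colors by $O(\eta^2W^2/m)$.

It remains to compare the colors given $(B_t)$. They are independent across slots, and have the same law when $B_t=1$. Fix a slot lying in $g\le h$ of the altered intervals. In the first schedule, let $H$ operating sensors be not doubly marked, and let $H_v$ of these have color $v$. In the second schedule these counts are $H+g$ and $H_v+G_v$, where $G_v$ is binomial with parameters $g$ and $p_i/k$.

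Given $B_t=0$, the probability of color $v$ thus changes by

$$\delta_v=\frac{G_v-gH_v/H}{H+g},\qquad\text{where}\quad\frac{H_v}H=\frac{p_i}k\big(1+O(f+\eta)\big)+O\Big(\sqrt{\frac{p_i}m}\Big).$$

The leading terms $gp_i/k$ cancel. Under either schedule the probability of $v$ is at least a constant times $p_i$. Its contribution to the $\chi^2$ divergence is therefore

$$O\Big(\eta^2p(f+\eta)^2+\frac{\eta^2}m+\frac{(G_v-\mathbb EG_v)^2}{m^2p_i}\Big).$$

Summed over the window, the last two terms have mean $O(W\eta/m)=O(1)$. Future marks are treated symmetrically. By Markov's inequality, all these sums are $O(1)$ with probability at least $0.95$.

Finally, the unmarked color has probability bounded below, and its change is minus the sum of the other changes. Adding the contributions proves (9). □

**Packets outside the window.** Embed the construction in a network of class $\mathcal O$ whose schedule outside the window does not depend on the handover types. Suppose that, given the cohorts, the earlier and later parts of that schedule are independent. Suppose also that each part is invariant in law under permutations within a cohort of the corresponding pool.

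In each cohort of $A^-$, the sensors heard earlier form a uniform subset given their number, and so do the sensors with past marks. Draw the two numbers independently. Whenever there are enough marks, couple the sets by matching the heard sensors uniformly at random to marked ones. Do the same for $A^+$. Say that the marks *dominate* if there are enough of them in every cohort on both sides.

This event does not depend on the handover types. Given $\omega$ and domination, the full pattern can be generated from the colored pattern without knowing those types. Thus a testing lower bound for colored patterns also holds for the full observation. We lose only a constant factor, provided domination and a suitable $\omega$ occur together with probability bounded below.

### 4.4. Networks That Lose and Gain Sensors

**Theorem 2** *Assume (4), and in each part assume that $M$ times the right-hand side tends to infinity.*

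*(a) For every delay, $J(\mathcal S)\asymp\varepsilon^4\beta^2$.*

*(b) For every delay, $J(\mathcal O)\asymp\varepsilon^4\beta^2+\varepsilon^3\beta\min(1,\beta)\,\Omega(\Delta)$.*

*(c) If $\Delta=\infty$, $\beta\to0$ and $\varepsilon/\beta\to0$, then $J(\mathcal O)\sim\varepsilon^3\beta^3/9$.*

For $\beta\le1$, waiting improves the order of the exponent in $\mathcal F$ once $\Delta\gg\varepsilon n$. In $\mathcal O$ it does so only once $\min(\Delta,n)\gg\varepsilon M$.

*Proof of (a):* Let $L=\lfloor\kappa\varepsilon n\rfloor$ for a small constant $\kappa$. Use (2) with $I=(-L,0]$, taking for $R$ the sensors heard in the preceding $L$ slots. Here $V=O(\kappa\varepsilon M)$ and $L=o(M)$. By (F1), $|R|\ge L/2$ and $D=O(\kappa\varepsilon L)$, except with probability $2e^{-c\varepsilon L}$.

For small $\kappa$, the bias in (3) is then at most $\varepsilon/(2M)$. Given $R$, the hits are independent and their total has mean of order $L^2/M$. The Chernoff bound gives error probability at most $Ce^{-c\varepsilon^2L^2/M}$, as required.

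For the converse, compare $M$ permanent sensors with the same network in which sensor $j\le h$ sleeps during $T_j$. The packets outside $[-w,w]$ can be generated from the pattern inside it. Proposition 3 with one color gives divergence $O(\varepsilon^2w^2/M)=O(M\varepsilon^4\beta^2)$. Apply (F2).

*Proof of (b), achievability:* Part (a) attains the first term, so suppose the second is larger. Use (1) with

$$I=[-w,0],\qquad\ell_t(x)=x,\qquad\gamma_t=(\varepsilon M-1-|t|/\beta)_+,$$

which satisfy (6). Let every $R_t$ be the set $R$ of sensors heard both before $I$ and in $(0,\Delta]$. In $\mathcal O$, these operate throughout $I$.

At least $M/4$ sensors operate throughout $[-n/16,n/16]$. By (7), it follows that

$$\mathbb E|R|\ge cM\min(1,\beta)Q(\Delta).$$

The $j$th member of $A_0$ to fail operates for at least $\beta(j-1)-1$ further slots, and the same bound holds backwards in time. A sensor that operates for $a$ slots is missed in all of them with probability at most $e^{-a/M}$. Summing over sensors, and using $w=o(M)$, gives

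$$\mathbb E|A_0\setminus R|\le CM\min(1,\,1/\beta+e^{-\Delta/M})\le C'M\bar u .$$

The last step follows from (7), since $(1-\Delta/n)^\beta\ge e^{-1-\Delta/M}$ when $\beta\ge1$ and $\Delta\le M\log\beta$.

By (F1), on $I$ we have $q_t\ge c\min(1,\beta)Q(\Delta)$ and $1-q_t\le\min(1,C\bar u)$. The exceptional probability is at most $e^{-cM\min(1,\beta)Q(\Delta)}+e^{-cM\bar u}$. This is negligible because $\varepsilon^3\beta/\bar u^2\to0$. Proposition 1 now gives the second term.

*Proof of (b), converse:* For $\beta$ bounded below, use $\mathcal F\subseteq\mathcal O$, Theorem 1 and (8). So assume that $\beta$ is below a small constant.

Use the handover construction on $[-w,w]$, with $m=M-h$ and the intervals of (5). Let $P^0$ use only relays and $P^1$ only overlaps. The members of $A^-$ arrive in random order, one just before each $T_j$ with $h<j\le M$, each replacing a sensor from outside the pool. The members of $A^+$ leave in independent random order just after these intervals, each replaced by a fresh sensor. Both networks are paced, and their sizes at time 0 differ by $h$.

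At most $n$ members of $A^-$ are heard before the window, and at most $\min(\Delta,n)$ members of $A^+$ after it. Take

$$k=1,\qquad p_1=p=C\beta,\qquad f_1=f=C\,\frac{\min(\Delta,n)+w}M .$$

The marks dominate with probability tending to one. Give the estimator the entire window, even if $\Delta<w$. On the event of Proposition 4, the indicators $B_t$ have divergence $O(\varepsilon^2wpf)$. Adding (9), the total divergence is

$$O\big(1+M\varepsilon^3\beta(\varepsilon\beta+\beta\,\Omega(\Delta))\big).$$

Apply (F2).

*Proof of (c), converse:* Keep this construction, but use $k$ cohorts. Both arrivals and departures proceed from cohort $k$ down to cohort 1, in random order within each cohort. With probability tending to one, members of cohort $i$ operate for at most $(1+o(1))in/k$ slots before the window, and for at most $(1+o(1))(k+1-i)n/k$ slots after it. Hence the marks with

$$p_i=\beta(i+1)/k,\qquad f_i=\beta(k+2-i)/k$$

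dominate with probability tending to one. Likewise $m_*=M\beta^2(1/6+O(1/k))$ with probability tending to one.

Let $\bar P$ use relays for even $j$ and overlaps for odd $j$. Condition on an $\omega$ for which this estimate holds and the conclusion of Proposition 4 holds for both pairs $(\bar P,P^b)$. Write $\log(d\bar P/dP^b)=L_1+L_2$, where $L_1$ is the log likelihood ratio of $(B_t)$.

The $B_t$ are independent with parameters $m_*/N_t$. By (5),

$$\bar{\mathbb E}L_1\sim\frac{m_*}{8M^3}\sum_tg_t^2=\Big(\frac19+O(1/k)\Big)M\varepsilon^3\beta^3,$$

and the variance of $L_1$ is $O(M\varepsilon^3\beta^3)$.

Since $\varepsilon\ll\beta\ll1$, (9) gives $\bar{\mathbb E}L_2=o(M\varepsilon^3\beta^3)$. Also $\bar{\mathbb E}e^{-L_2}\le1$, so $\bar{\mathbb E}(L_2)_+\le\bar{\mathbb E}L_2+1$. Chebyshev's inequality for $L_1$, Markov's inequality for $(L_2)_+$ and (F3) give $J\le(1/9+O(1/k))\varepsilon^3\beta^3$. Let $k\to\infty$.

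*Proof of (c), achievability:* Let $I=[-w,w]$, and let $R_t=R$ consist of the sensors heard on both sides of $I$. There are $m'\sim N_0$ sensors operating throughout $I$. Among them, the $j$th shortest operating time before $I$ is at least $a_j=(\beta(j-1)-1)_+$. The same holds after $I$. By the rearrangement inequality,

$$\mathbb E|R|\ge\sum_{j=1}^{m'}(1-e^{-a_j/M})(1-e^{-a_{m'+1-j}/M})\sim\frac{\beta^2N_0^3}{6M^2}.$$

Fix a small $\kappa>0$. By (F1), except with probability $e^{-c_\kappa M\beta^2}$,

$$q_t\ge(1-\kappa)\frac{\beta^2N_0^2}{6M^2}\qquad(t\in I).\tag{10}$$

We use pairs of sightings to build the predictors $\ell_t$. Let $R^-$ and $R^+$ be the sensors heard in the $L=\lfloor\kappa n\rfloor$ slots just before and just after $I$. Put $K_t^\pm=|R^\pm\cap A_t|$. On $I$, the count $K_t^-$ is nonincreasing and $K_t^+$ is nondecreasing.

Each sensor belongs to $R^-$ with probability at most $(1+O(\kappa))L/N_0$. For all but $O(\kappa M)$ members of $A_0$, this probability is at least $(1-O(\kappa))L/N_0$. The same is true for $R^+$. Apply (F1) to the sets $A_t$, and to the at most $(t-s)/\beta+1$ sensors that leave, or that arrive, between $s$ and $t$. Except with probability $O(w^2)e^{-c_\kappa w}$, we obtain $K_t^\pm\ge(1-O(\kappa))L$ and, for all $s<t$ in $I$,

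$$0\le\log\frac{K_s^-}{K_t^-},\ \log\frac{K_t^+}{K_s^+}\le\frac{t-s}{\beta N_0}+O(\kappa\varepsilon).\tag{11}$$

Divide $I$ into blocks with lengths between $\kappa w$ and $2\kappa w$. Let $\hat q_t^\pm$ be the fraction of packets in the block of $t$ that belong to $R^\pm$. Within a block, $K_t^\pm/N_t$ is at least $c\kappa\beta$ and varies by a factor $1+O(\kappa\varepsilon)$. By the Chernoff bound,

$$\hat q_t^\pm=(1+O(\kappa\varepsilon))K_t^\pm/N_t\qquad(t\in I),$$

except with probability $O(1/\kappa)e^{-c_\kappa M\varepsilon^3\beta^2}$. Since $\beta\to0$, all the exceptional probabilities so far are negligible on the scale $M\varepsilon^3\beta^3$.

Set

$$\ell_t(x)=x\sqrt{\frac{\hat q_0^-\hat q_0^+}{\hat q_t^-\hat q_t^+}},$$

with $\ell_t(x)=x$ if any of these frequencies vanishes. The counts $K_t^-$ and $K_t^+$ move in opposite directions, so the square root halves the bound (11):

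$$|\ell_t(N_0)-N_t|\le\frac{|t|}{2\beta}+O(\kappa\varepsilon M).$$

Hence (6) holds with $\gamma_t=\big((1-C\kappa)\varepsilon M-|t|/(2\beta)\big)_+$. Proposition 1, with $u=1$ and (10), gives

$$MJ\ge(1-O(\kappa))\frac{\beta^2}{12M^2}\sum_t\gamma_t^2=(1-O(\kappa))\frac{M\varepsilon^3\beta^3}9 .$$

Let $\kappa\to0$. □

## 5. NETWORKS WITH NO PACE LIMIT

We now allow abrupt changes. There are $n$ slots, $M/2\le N_t\le M$ in each of them, and at most $M$ switches occur in total, at arbitrary times. Define

$$r(\mathcal C)\triangleq\inf\,\sup\,\frac1{nM}\sum_{t=1}^n\mathbb E|\hat N_t-N_t|,$$

where the supremum is over such networks in $\mathcal C$ and the estimates may use all $n$ packets. Define $r_0(\mathcal C)$ in the same way, with $\hat N_t$ restricted to the packets up to $t$.

**Theorem 3** *For large $M$, uniformly for $\sqrt M\le n\le M$,*

$$r(\mathcal F)\asymp\Big(\frac M{n^2}\Big)^{1/3},\qquad r(\mathcal O)\asymp\min\Big\{\Big(\frac M{n^2}\Big)^{1/4},\frac{M^{2/3}}n\Big\},\qquad r(\mathcal S)\asymp\Big(\frac M{n^2}\Big)^{1/4}.$$

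*For all three classes, $r_0\asymp(M/n^2)^{1/4}$.*

The two terms in $r(\mathcal O)$ meet at $n=M^{5/6}$.

*Proof:* *Upper bounds.* Divide time into blocks of length $L$ and use (2). For a block $I$, let $V$ count the switches in $I$ and its two neighbors. These counts sum to $O(M)$. The $V$ terms in (3), and the boundedly many blocks at the two ends, therefore contribute $O(L/n)$ to the risk.

For real time, take $L\asymp n^{1/2}M^{1/4}$. Form $R$ from the block before $I$, and report the estimate during the block after $I$. Then $\mathbb ED\le2LV/M$, and $|R|\ge L/2$ except with probability $e^{-cL}$. By (3), the risk is

$$O(L/n+\sqrt M/L)=O\big((M/n^2)^{1/4}\big).$$

For $\mathcal O$ with hindsight, let $R$ be the sensors heard on both sides of $I$. For $\mathcal F$, let it be those heard after $I$. In both cases $D=0$. If $V\ge M/4$, the error is at most $4V$. Otherwise at least $M/4$ sensors operate throughout the three blocks. Write $\pi_x=\mathbb P\{x\in R\}$ for these sensors. By (3), (F1) and Jensen's inequality, for $t\in I$,

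$$\mathbb E|\hat N_t-N_t|\le CV+\frac{CM^{3/2}}{\sqrt{L\,\mathbb E|R|}}\le CV+\frac{C'}{\sqrt L}\sum_x\pi_x^{-1/2}.$$

There are at most $2M$ sensors in all. Suppose that $x$ occurs in this sum for $l$ blocks.

In $\mathcal O$, at the $i$th of these blocks we have $\pi_x\ge i(l+1-i)L^2/(4M^2)$. The sum of $\pi_x^{-1/2}$ over blocks is thus $O(M/L)$, and the risk is $O(L/n+M/(n\sqrt L))$. Take $L\asymp M^{2/3}$. If $n<M^{2/3}$, the resulting bound is trivial.

In $\mathcal F$, we have $\pi_x\ge(l+1-i)L/(2M)$. The sum over blocks is $O(\sqrt{Mn}/L)$, and the risk is $O(L/n+\sqrt{M/(nL)})$. Take $L\asymp(Mn)^{1/3}$.

*Lower bounds.* Start with $\lceil3M/4\rceil$ sensors, and take $\lfloor n/L\rfloor$ consecutive windows of length $L$. Let $h=\lfloor cML/n\rfloor$ for a small constant $c$. In each window, select $h$ sensors uniformly from the current pool. An independent fair bit decides between two alternatives.

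- In $\mathcal F$, they fail at the start of the window or at its end.
- In $\mathcal S$, they sleep through the window or stay awake.
- In $\mathcal O$, they are replaced by relays or by overlaps spanning the window.

These networks satisfy the constraints. Given the other bits, the bit of a window changes $N_t$ by $h$ within that window and nowhere else. If testing each bit has error bounded below, then $\mathbb E|\hat N_t-N_t|\ge ch$ in every window, and the risk is at least $cL/n$. By (F2), it suffices to keep the divergence bounded. Put $\eta=L/n$.

In $\mathcal F$, the reverse-time $\chi^2$ divergence at slot $t$ is

$$\frac{K_th^2}{N_t^2(N_t+h-K_t)}\le1,$$

where $N_t$ is the smaller curve. Since $n\le M$, each sensor goes unheard with probability bounded below. By (F1), $N_t-K_t\ge cM$ except with probability $e^{-cM}$. As $K_t\le n$, the divergence is $O(1+\eta^2Ln/M)$, which permits $L\asymp(Mn)^{1/3}$.

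In real time, $K_t\le L$ within the current window. This permits $L\asymp n^{1/2}M^{1/4}$ and proves the bound on $r_0$ for all three classes.

In $\mathcal S$, Proposition 3 gives divergence $O(\eta^2L^2/M)$ even with hindsight. This again permits $L\asymp n^{1/2}M^{1/4}$.

In $\mathcal O$, the bound for $\mathcal F$ suffices when $n/M$ is bounded below. Otherwise use Proposition 4 with $k=1$ and $p=f=Cn/M$. The uniform selections provide the required symmetry outside the window, and the marks dominate with probability tending to one. Including the indicators $B_t$, the divergence is

$$O\Big(1+\eta^2L\Big(\frac LM+\frac{n^2}{M^2}\Big)\Big)=O\Big(1+\frac{L^4}{n^2M}+\frac{L^3}{M^2}\Big).$$

Take $L\asymp\min(n^{1/2}M^{1/4},M^{2/3})$. □

## 6. CONCLUSIONS

For paced networks in the small-error regime (4), we determined how the best error exponent depends on the pace of change and on the reporting delay. The constant is exact for failing networks at every delay. It is also exact for networks with arrivals and failures under full hindsight when $\varepsilon\ll\beta\ll1$. In the other cases the exponent is determined up to constant factors.

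A comparison of two recent blocks of packets is order optimal in real time, and also in hindsight if sensors can return. Otherwise later packets can improve the order. The same distinctions hold for abrupt changes, where the gain with arrivals and failures begins at $M^{5/6}$ packets. Unequal reception probabilities, and failures caused by the receptions themselves, are outside the model.
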